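# COMPARISON OF OPTIMAL PREWEIGHTING AND OPTIMAL POSTWEIGHTING FOR MULTISPLITTINGS OF M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\ell$ given splittings of a nonsingular $M$-matrix, let $\rho_{\rm pre}$ and $\rho_{\rm post}$ be the smallest spectral radii attainable by the multisplitting methods with preweighting and with postweighting. We first prove that, for regular splittings, $1-\rho_{\rm pre}$ and $1-\rho_{\rm post}$ differ by a factor of at most $(1+o(1))\ln\ell$. For $M$-splittings, and for SSOR-like splittings with nonnegative parts and $0<\omega\le1$, we then show that the best possible factor is $1+\frac12+\cdots+\frac1\ell$. For $M$-splittings we determine all pairs $(\rho_{\rm pre},\rho_{\rm post})$ that occur. Finally, still for $M$-matrices, we give sharp comparisons for restricted Schwarz methods and for White's bordered multisplitting.

*2020 Mathematics Subject Classification.* 65F10, 15B48.

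*Key words and phrases.* multisplitting method, preweighting, postweighting, $M$-matrix, comparison theorem.

## 1. Introduction

We compare two ways of weighting a multisplitting method for the linear system

$$Ax=b,\qquad x,b\in\mathbb R^n. \tag{1}$$

Throughout, $A$ is an *$M$-matrix*: its off-diagonal entries are nonpositive, it is nonsingular, and $A^{-1}\ge0$.

Inequalities between vectors or matrices are entrywise. We write $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the vector of ones. A splitting $A=M-N$ with $M^{-1}\ge0$ is *regular* if $N\ge0$, and *weak regular* if $M^{-1}N\ge0$. It is *weak regular of both types* if $M^{-1}N\ge0$ and $NM^{-1}\ge0$, which holds for every regular splitting. An *$M$-splitting* is a regular splitting in which $M$ is an $M$-matrix.

Fix splittings $A=M_k-N_k$, $k=1,\dots,\ell$, with $\ell\ge2$, and put $T_k=M_k^{-1}N_k$. A *weighting* $E=(E_1,\dots,E_\ell)$ consists of nonnegative diagonal matrices with sum $I$. The methods with *postweighting* and with *preweighting* have the iteration matrices

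$$H(E)=I-\sum_{k=1}^{\ell}E_kM_k^{-1}A=\sum_{k=1}^{\ell}E_kT_k,\qquad H_0(E)=I-G_0A,\quad G_0=\sum_{k=1}^{\ell}M_k^{-1}E_k,$$

respectively. Define

$$\rho_{\rm post}=\min_E\rho(H(E)),\qquad \rho_{\rm pre}=\min_E\rho(H_0(E)).$$

Besides the Perron–Frobenius theory [2, 17], we need two known results.

**Lemma 1.1** ([15]). *If all the splittings are weak regular, then $\rho(H(E))<1$ for every weighting $E$.*

**Lemma 1.2** ([2, Chapter 10]). *For every $g\in\mathbb R^n$ there is a vector $v\ge0$ with $Av\ge g$ and $v^T(Av-g)=0$.*

Postweighting is due to O'Leary and White [15]. It is compared with single splittings in [6, 14], and optimal weights for certain band matrices are found in [1]. Preweighting was studied by White [18], Frommer and Mayer [8], and Han and Yun [10], with particular attention to a bordered multisplitting. Han and Yun place its AOR-like version between the AOR and relaxed Jacobi methods. They also use the fact that preweighting for $A$ has the same spectral radius as postweighting for $A^T$. This gives $\rho_{\rm pre}=\rho_{\rm post}$ when $A$ and all $M_k$ are symmetric, but it does not compare the two methods on a nonsymmetric problem.

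We therefore ask how much can be gained by weighting before the solves rather than after them, when $A$ and the splittings are fixed. An elementary argument bounds the gain in $1-\rho$ by the factor $\ell$ (Remark 2.6), and we know of no better bound in the literature. The true order turns out to be $\ln\ell$.

The proofs borrow ideas from other subjects. Section 2 uses a finite form of Hopf's maximal ergodic inequality [12]. Section 3 adapts the randomized marking strategy for task systems and paging [4, 7]; a similar argument gives Matthews' bound on cover times [13]. The description of $M^{-1}N$ by paths goes back to Schneider [16]. Our extremal examples are built from the move-to-front chain [11].

Section 2 proves the logarithmic bound for regular splittings. Section 3 proves a sharper inequality for $M$-splittings and SSOR-like splittings. Section 4 shows that this inequality is best possible and treats Schwarz methods and the bordered multisplitting. Section 5 lists what remains open.

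## 2. A comparison result for regular splittings

In this section all splittings are weak regular of both types. Then

$$\tilde H:=AH_0(E)A^{-1}=\sum_{k=1}^{\ell}N_kM_k^{-1}E_k\ge0. \tag{2}$$

The matrix $\tilde H^T$ is the postweighted iteration matrix of the splittings $A^T=M_k^T-N_k^T$. Hence transposition interchanges $\rho_{\rm pre}$ and $\rho_{\rm post}$, and $\rho(H_0(E))<1$ by Lemma 1.1. In particular, $G_0$ is nonsingular.

A logarithmic comparison is possible only if each method is allowed its own weights.

**Example 2.1.** Let $Z$ be the cyclic shift of order $\ell$, and let $A=I-aZ$ with $0<a<1$. Let $E_k$ select the $k$th component, and put $N_k=aE_kZ$. Then $H(E)=aZ$, whereas $G_0=\sum_{j<\ell}a^jZ^j$ and $H_0(E)=a^\ell I$. The ratio $(1-a^\ell)/(1-a)$ tends to $\ell$ as $a\to1$.

Let $\Omega_1,\dots,\Omega_\ell$ be sets which cover $\{1,\dots,n\}$. A weighting $F$ is *subordinate* to them if $(F_k)_{ii}=0$ for $i\notin\Omega_k$. It is a *0–1 weighting* if all its entries are 0 or 1. The next lemma is a standard fact about matrices whose rows are chosen independently; see [3].

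**Lemma 2.2.** *Let $\rho$ be the minimum of $\rho(H(F))$ over the subordinate 0–1 weightings $F$. There is a nonzero vector $x\ge0$ such that*

$$(T_kx)_i\ge\rho x_i\qquad\text{whenever } i\in\Omega_k. \tag{3}$$

*Proof.* Replace each $T_k$ by $T_k^\varepsilon=T_k+\varepsilon\mathbf 1\mathbf 1^T$ with $\varepsilon>0$. Let $\rho_\varepsilon$ be the corresponding minimum, and let $x^\varepsilon>0$ be the Perron vector of a minimizing matrix, with $\mathbf 1^Tx^\varepsilon=1$.

Suppose that $(T_k^\varepsilon x^\varepsilon)_i<\rho_\varepsilon x_i^\varepsilon$ for some $i\in\Omega_k$. Taking row $i$ from $T_k^\varepsilon$ gives an admissible positive matrix $H'$ with $H'x^\varepsilon\le\rho_\varepsilon x^\varepsilon$, strictly in one component. Then $\rho(H')<\rho_\varepsilon$, a contradiction. Since there are finitely many 0–1 weightings, $\rho_\varepsilon\to\rho$ as $\varepsilon\to0$. Any limit point of $x^\varepsilon$ satisfies (3). $\square$

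We use Hopf's inequality in the following form.

**Lemma 2.3.** *Let $A=M-N$ be weak regular. Let $m,p,r$ be nonnegative vectors with $m^TA\ge0$, and let $\lambda>0$. If $S=\{i:(M^{-1}p)_i>\lambda(M^{-1}r)_i\}$, then*

$$\sum_{i\in S}m_ir_i\le\frac{m^Tp}{\lambda}.$$

*Proof.* Apply Lemma 1.2 to $g=p-\lambda r$, and put $P=\{i:v_i>0\}$. Since

$$M^{-1}g\le M^{-1}Av=v-M^{-1}Nv\le v,$$

we have $S\subseteq P$. For $i\in P$ we have $(Av)_i=g_i$. For $i\notin P$ the sign pattern of $A$ gives $(Av)_i\le0$. Therefore $\sum_{i\in P}m_ig_i\ge m^TAv\ge0$, and so

$$\lambda\sum_{i\in S}m_ir_i\le\lambda\sum_{i\in P}m_ir_i\le m^Tp.\qquad\square$$

Our bounds depend only on how many processors contribute to one component of the preweighted correction. We express this by the condition

$$\text{the rows of } M_k^{-1}E_k \text{ outside } \Omega_k \text{ vanish, and no index lies in more than } q \text{ of the sets } \Omega_k. \tag{4}$$

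Such sets cover $\{1,\dots,n\}$ because $G_0$ is nonsingular. One may always take $\Omega_k=\{1,\dots,n\}$ and $q=\ell$. For $q\ge2$, let $R_q>1$ be the solution of

$$R_q-1-\ln R_q=\ln q.$$

Thus $R_q=\ln q+\ln\ln q+1+o(1)$ as $q\to\infty$.

**Theorem 2.4.** *Let the splittings of the $M$-matrix $A$ be weak regular of both types, and let $E$ satisfy (4) with $q\ge2$. Then there is a subordinate 0–1 weighting $F$ such that*

$$1-\rho(H_0(E))\le R_q\,\bigl(1-\rho(H(F))\bigr).$$

*Proof.* Let $\rho<1$ and $x$ be as in Lemma 2.2, and let $F$ attain $\rho$. Fix $\sigma$ with $\rho(H_0(E))<\sigma<1$. Put

$$p=(\sigma I-\tilde H)^{-1}\mathbf 1>0,\qquad u=A^{-1}p>0.$$

Since $\tilde Hp\le\sigma p$,

$$\sum_{k=1}^{\ell}M_k^{-1}E_kp=A^{-1}(I-\tilde H)p\ge(1-\sigma)u. \tag{5}$$

Apply Lemma 1.2 to $g=-Ax$, and put $y=x+v$ and $r=Ay$. Then $y\ge x$ and $r\ge0$, and $y_i=x_i$ whenever $r_i>0$. After multiplying $x,y,r$ by a common positive number, we may assume that $y\le u$, with equality in some component $i_0$. If $r_i>0$ and $i\in\Omega_k$, then (3) gives

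$$(M_k^{-1}r)_i=y_i-(T_ky)_i\le x_i-(T_kx)_i\le(1-\rho)u_i. \tag{6}$$

Let $m^T$ be row $i_0$ of $A^{-1}$ divided by $u_{i_0}$. Then $m\ge0$, $m^TA\ge0$ and $m^Tr=m^Tp=1$. Give the index $i$ the probability $m_ir_i$, and consider the random variables

$$Y_k(i)=\frac{(M_k^{-1}E_kp)_i}{(1-\sigma)u_i},\qquad k=1,\dots,\ell.$$

Put $\theta=(1-\rho)/(1-\sigma)$. If $r_i>0$ and $Y_k(i)>t>0$, then $i\in\Omega_k$, and (6) yields

$$(M_k^{-1}E_kp)_i>\frac t\theta\,(M_k^{-1}r)_i.$$

By Lemma 2.3, $\Pr(Y_k>t)\le\theta\,m^TE_kp/t$. Summing over $k$, we obtain

$$\sum_{k=1}^{\ell}\Pr(Y_k>t)\le\frac\theta t. \tag{7}$$

By (5), $\sum_k\min(Y_k,1)\ge1$ at every index. By (4), at most $q$ terms of this sum are nonzero. Hence, for $0<a<1/q$,

$$\sum_{k=1}^{\ell}\max\{\min(Y_k,1)-a,\,0\}\ge1-qa.$$

Taking expectations and using (7), we get

$$1-qa\le\sum_{k=1}^{\ell}\int_a^1\Pr(Y_k>t)\,dt\le\theta\ln\frac1a.$$

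For $a=1/(qR_q)$ this reads $1-1/R_q\le\theta(R_q-1)$, that is, $1-\sigma\le R_q(1-\rho)$. Now let $\sigma$ decrease to $\rho(H_0(E))$. $\square$

Taking $q=\ell$ and using transposition, we obtain the following.

**Corollary 2.5.** *For $\ell$ splittings of an $M$-matrix which are weak regular of both types, and in particular for regular splittings,*

$$\frac1{R_\ell}\le\frac{1-\rho_{\rm pre}}{1-\rho_{\rm post}}\le R_\ell.$$

**Remark 2.6.** For $F_k=I/\ell$, inequality (5) gives $H(F)u\le\bigl(1-(1-\sigma)/\ell\bigr)u$. So $R_\ell$ may be replaced by $\ell$ in Corollary 2.5. This is the better constant only for $\ell\le3$.

## 3. The harmonic bound for M-splittings and SSOR-like splittings

Consider a finite directed multigraph on $\{1,\dots,n\}$, with loops allowed and with positive weights on its arcs. Let $J_{ij}$ be the total weight of the arcs from $i$ to $j$. The weight $J(w)$ of a walk $w$ is the product of the weights of its arcs. A single vertex is a *trivial* walk, of weight 1.

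For a set $\mathcal W$ of walks, let $S(\mathcal W)_{ij}$ be the total weight of its walks from $i$ to $j$. We call $\mathcal W$ *hereditary* if it contains all trivial walks and every contiguous segment of each of its members.

**Definition 3.1.** The splittings $A=M_k-N_k$ form a *hereditary family* if there are such a multigraph, a positive diagonal matrix $\Lambda$, and hereditary sets $\mathcal W_1,\dots,\mathcal W_\ell$ with

$$A=\Lambda(I-J),\qquad M_k^{-1}\Lambda=S(\mathcal W_k),\quad k=1,\dots,\ell.$$

Here $\rho(J)<1$ because $A$ is an $M$-matrix, so all these sums converge. The transposed splittings again form a hereditary family. To see this, reverse every arc $i\to j$ and multiply its weight by $\Lambda_{ii}/\Lambda_{jj}$.

**Lemma 3.2.** *Let $D=\operatorname{diag}(A)$. Suppose that each splitting is either an $M$-splitting or has the SSOR-like form*

$$M_k=\frac1{\omega_k(2-\omega_k)}(D-\omega_kL_k)D^{-1}(D-\omega_kV_k)-C_k, \tag{8}$$

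*where $0<\omega_k\le1$, the matrices $L_k,V_k,C_k$ are nonnegative, and $L_k+V_k+C_k\le D-A$. Then the family is hereditary.*

*Proof.* Let $\Lambda=D/\eta$ and $J=I-\Lambda^{-1}A$. Choose $0<\eta\le1$ so small that $\Lambda\ge\operatorname{diag}(M_k)$ for each $M$-splitting and $\eta\le\omega_k$ for each splitting (8).

For each $k$ we shall write $J$ as a sum of labelled nonnegative matrices. This divides each interval $[0,J_{ij}]$ into labelled subintervals. The arcs from $i$ to $j$ are the intervals of positive length in the common refinement of these $\ell$ divisions, weighted by length. Every arc then carries one label for each $k$.

For an $M$-splitting, write $J=(I-\Lambda^{-1}M_k)+\Lambda^{-1}N_k$. Let $\mathcal W_k$ consist of the walks using only arcs of the first summand. The Neumann series gives $S(\mathcal W_k)=M_k^{-1}\Lambda$.

For (8), omit the index $k$ and use the summands

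$$J_{\mathsf n}=\Bigl(1-\frac\eta\omega\Bigr)I,\quad J_{\mathsf o}=\frac{\eta(1-\omega)}\omega I,\quad J_{\mathsf l}=\Lambda^{-1}L,\quad J_{\mathsf v}=\Lambda^{-1}V,\quad J_{\mathsf c}=\Lambda^{-1}C,$$

together with the nonnegative remainder. Let $\mathcal U$ consist of the walks whose label sequence, after all letters $\mathsf n$ are erased, is $\mathsf v^a\mathsf l^b$ or $\mathsf v^a\mathsf o\,\mathsf l^b$ with $a,b\ge0$. This set is hereditary. Since $(I-J_{\mathsf n})^{-1}=\nu I$ with $\nu=\omega/\eta$,

$$S(\mathcal U)=\nu(I-\nu J_{\mathsf v})^{-1}(I+\nu J_{\mathsf o})(I-\nu J_{\mathsf l})^{-1}=(M+C)^{-1}\Lambda.$$

Let $\mathcal W$ consist of the walks which break into members of $\mathcal U$ when their $\mathsf c$-arcs are deleted. Then $\mathcal W$ is hereditary, and

$$S(\mathcal W)=\sum_{j\ge0}\bigl(S(\mathcal U)J_{\mathsf c}\bigr)^jS(\mathcal U)=M^{-1}\Lambda.\qquad\square$$

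Lemma 3.2 covers the AOR-like, SOR-like and SSOR-like multisplittings in the comparison theorems [10, Theorems 2.7 and 2.8]. Put

$$h_q=\sum_{j=1}^q\frac1j,\qquad f_q(t)=\prod_{j=1}^q\frac{jt}{1+(j-1)t}\quad(0\le t\le1).$$

The function $f_q$ is continuous and strictly increasing, with $f_q(1)=1$ and $f_q'(1)=h_q$.

**Theorem 3.3.** *Let the splittings of the $M$-matrix $A$ form a hereditary family, and let $E$ satisfy (4). Then there is a subordinate 0–1 weighting $F$ such that*

$$\rho(H_0(E))\ge f_q\bigl(\rho(H(F))\bigr).$$

*Proof.* Multiplying $A$ and all $M_k$ on the left by $\Lambda^{-1}$ changes neither the iteration matrices nor (4). So assume $\Lambda=I$.

Let $\mathcal X_k$ be the set of walks outside $\mathcal W_k$ which lie in $\mathcal W_k$ once their last arc is removed. Define $\mathcal Y_k$ in the same way with the first arc. By heredity,

$$T_k=I+S(\mathcal W_k)J-S(\mathcal W_k)=S(\mathcal X_k),\qquad N_kM_k^{-1}=S(\mathcal Y_k). \tag{9}$$

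Thus the splittings are weak regular of both types. A walk outside $\mathcal W_k$ has exactly one initial segment in $\mathcal X_k$ and exactly one final segment in $\mathcal Y_k$. A walk in $\mathcal W_k$ has neither.

Let $\rho$ and $x$ be as in Lemma 2.2, and let $F$ attain $\rho$. We may assume $\rho>0$. Put $z=1/\rho>1$ and

$$\phi_0=1,\qquad\phi_m=\prod_{j=1}^m\Bigl(1+\frac{z-1}j\Bigr).$$

Then $\phi_m$ increases with $m$, and $\phi_q=1/f_q(\rho)$. Summing the identities $m\phi_m-(m-1)\phi_{m-1}=z\phi_{m-1}$ gives

$$\phi_m=\frac zm\sum_{j=1}^m\phi_{j-1}. \tag{10}$$

Suppose, contrary to the assertion, that $\phi_q\,\rho(H_0(E))<1$.

Call a walk *$k$-good* if it belongs to $\mathcal W_k$ and all its vertices lie in $\Omega_k$. Call it *good* if it is $k$-good for some $k$. Trivial walks are good, and segments of $k$-good walks are $k$-good.

Divide a walk $w$ into *phases* as follows. Take its longest good initial segment, delete the next arc if there is one, and repeat with the rest. Let $c(w)+1$ be the number of phases. Each phase but the last, together with the following arc, forms a walk which is not good. These $c(w)$ segments occupy disjoint sets of arc positions. Hence at least $c(w)$ arcs must be deleted to break $w$ into good pieces.

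*Step 1: reading a walk backward.* At the last vertex $j$ of $w$, choose $k$ with probability $(E_k)_{jj}$. If the walk lies in $\mathcal W_k$, stop. Otherwise remove its final segment in $\mathcal Y_k$ and repeat. Let $b(w)$ be the random number of removed segments. Expanding the matrix product by (2) and (9), we find

$$\sum_wJ(w)\Pr\bigl(b(w)=s\bigr)=\mathbf 1^TG_0\tilde H^s\mathbf 1.$$

Delete the first arc of each removed segment. Every resulting piece of $w$ lies in some $\mathcal W_k$ and ends at a vertex $j$ with $(E_k)_{jj}>0$. For each vertex $i$ of this piece, heredity gives $(M_k^{-1}E_k)_{ij}>0$, so $i\in\Omega_k$. All pieces are therefore good, and $b(w)\ge c(w)$. Consequently

$$\sum_wJ(w)\,\phi_q^{c(w)}\le\sum_{s\ge0}\phi_q^s\,\mathbf 1^TG_0\tilde H^s\mathbf 1<\infty. \tag{11}$$

*Step 2: reading a walk forward.* Say that $k$ is *alive* at a vertex position $p$ of $w$ if the part of the current phase up to $p$ is $k$-good. The number $m(p)$ of indices alive satisfies $1\le m(p)\le q$. The set of these indices depends only on the initial segment of $w$ ending at $p$, and within a phase it can only shrink.

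Start at the first position of $w$. At position $p$, choose $k$ uniformly among the indices alive. If the rest of the walk lies in $\mathcal W_k$, stop. Otherwise move to the end of its initial segment in $\mathcal X_k$ and repeat.

Let $\Phi(p)$ be the expectation of $z^a$, where $a$ is the number of choices made when the procedure starts at $p$. Let $d(p)$ be the number of phases after the one containing $p$. We show by backward induction on $p$ that

$$\Phi(p)\le\phi_{m(p)}\,\phi_q^{d(p)}. \tag{12}$$

Write $m=m(p)$ and $d=d(p)$. Number the indices alive at $p$ as $k_1,\dots,k_m$, so that the last positions of this phase at which they are alive satisfy $p_1\ge\dots\ge p_m$. Suppose $k_j$ is chosen. The segment from $p$ to $p_j$ lies in $\mathcal W_{k_j}$, so the procedure either stops or moves to a position $p'>p_j$.

If $p'$ is in the same phase, then $m(p')\le j-1$, and so $\Phi(p')\le\phi_{j-1}\phi_q^d$. If $p'$ is in a later phase, then $\Phi(p')\le\phi_q^d\le\phi_{j-1}\phi_q^d$. If the procedure stops, the remaining factor is $1\le\phi_{j-1}\phi_q^d$. By (10),

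$$\Phi(p)\le\frac zm\sum_{j=1}^m\phi_{j-1}\phi_q^d=\phi_m\phi_q^d,$$

which proves (12).

*Step 3: comparing the two readings.* Let $\mu_s(w)$ be the probability that the forward procedure arrives at the last position of $w$ after exactly $s$ moves. These events are disjoint for different $s$, and $a=s+1$ on each of them. So (12) gives

$$\sum_{s\ge0}z^s\mu_s(w)\le\phi_q^{c(w)+1}. \tag{13}$$

Let $\tau(w)$ be the last vertex of $w$, and let $\mathcal A(w)$ be the set of indices alive at its last position. The choices do not depend on the unread part of the walk. Hence

$$\mu_{s+1}(w)=\sum_{w=w'w''}\mu_s(w')\,\frac{\#\{k\in\mathcal A(w'):w''\in\mathcal X_k\}}{|\mathcal A(w')|}.$$

Put $\xi_s=\sum_wJ(w)\mu_s(w)x_{\tau(w)}$. Since $\tau(w')\in\Omega_k$ for $k\in\mathcal A(w')$, formulas (9) and (3) yield

$$\xi_{s+1}=\sum_{w'}\frac{J(w')\mu_s(w')}{|\mathcal A(w')|}\sum_{k\in\mathcal A(w')}(T_kx)_{\tau(w')}\ge\rho\,\xi_s.$$

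Also $\xi_0=\mathbf 1^Tx>0$. As $z\rho=1$, the series $\sum_sz^s\xi_s$ diverges. By (11) and (13) it converges, which is a contradiction. $\square$

**Corollary 3.4.** *For a hereditary family of $\ell$ splittings of an $M$-matrix,*

$$\rho_{\rm pre}\ge f_\ell(\rho_{\rm post}),\qquad\rho_{\rm post}\ge f_\ell(\rho_{\rm pre}), \tag{14}$$

*and consequently*

$$\frac1{h_\ell}\le\frac{1-\rho_{\rm pre}}{1-\rho_{\rm post}}\le h_\ell. \tag{15}$$

*Proof.* Theorem 3.3 with $q=\ell$, applied also to the transposed family, gives (14). For $j\ge2$ we have $f_{j-1}(t)\le t$, and thus

$$f_{j-1}(t)-f_j(t)=\frac{f_{j-1}(t)(1-t)}{1+(j-1)t}\le\frac{1-t}j.$$

Since $f_1(t)=t$, summation gives $1-f_\ell(t)\le h_\ell(1-t)$. This proves (15). $\square$

## 4. Sharpness and applications

We first show that, for $M$-splittings, (14) is the only restriction on the two radii.

**Theorem 4.1.** *Let $\ell\ge2$ and $\sigma,\rho\in[0,1)$. There is an $M$-matrix with $\ell$ $M$-splittings for which $\rho_{\rm pre}=\sigma$ and $\rho_{\rm post}=\rho$ if and only if $\sigma\ge f_\ell(\rho)$ and $\rho\ge f_\ell(\sigma)$.*

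*Proof.* Necessity follows from Lemma 3.2 and Corollary 3.4. For sufficiency we begin with the case $\sigma=f_\ell(\rho)$.

Index the rows and columns by the $\ell!$ orderings of the letters $1,\dots,\ell$. Let $(P_j)_{\pi\pi'}=1$ if $\pi'$ is obtained from $\pi$ by moving $j$ to the front, and let the other entries of $P_j$ be zero. Put

$$\beta=\frac\rho{1+(\ell-1)\rho},\qquad J=\beta\sum_{j=1}^{\ell}P_j,\qquad A=I-J,\qquad N_k=\beta P_k. \tag{16}$$

Since $P_j\mathbf 1=\mathbf 1$ and $\ell\beta<1$, these are $M$-splittings of an $M$-matrix. Moreover,

$$T_k\mathbf 1=\frac\beta{1-(\ell-1)\beta}\,\mathbf 1=\rho\mathbf 1.$$

So every postweighting has spectral radius $\rho$.

Let $E_k$ select the orderings whose last letter is $k$. For a word $w=j_1\cdots j_s$, write $P_w=P_{j_1}\cdots P_{j_s}$ and $|w|=s$. Then $M_k^{-1}$ is the sum of $\beta^{|w|}P_w$ over the words omitting $k$.

Let $\mathcal I$ be the set of words omitting at least one letter. Let $\mathcal C$ be the set of words outside $\mathcal I$ whose proper initial segments lie in $\mathcal I$. After the moves of a word in $\mathcal I$, the last letter of any ordering is a letter omitted by that word. Hence

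$$G_0=\sum_{w\in\mathcal I}\beta^{|w|}P_w,\qquad H_0(E)=\sum_{w\in\mathcal C}\beta^{|w|}P_w\ge0. \tag{17}$$

A word in $\mathcal C$ is built in stages $i=0,\dots,\ell-1$. Stage $i$ consists of any string of the $i$ letters already seen, followed by one of the $\ell-i$ new letters. So every row sum of $H_0(E)$ equals

$$\prod_{i=0}^{\ell-1}\frac{(\ell-i)\beta}{1-i\beta}=\prod_{j=1}^{\ell}\frac{j\rho}{1+(j-1)\rho}=f_\ell(\rho). \tag{18}$$

Together with (14), this gives $\rho_{\rm pre}=f_\ell(\rho)$.

If $f_\ell(\rho)\le\sigma\le\rho$, take the direct sum of (16) with the scalar example $A=1-\sigma$, $M_k=1$. Each optimal radius of a direct sum is the maximum of those of the summands, so we obtain the pair $(\sigma,\rho)$. The case $\sigma>\rho$ follows by transposition. $\square$

Since $f_\ell'(1)=h_\ell$, letting $\rho\to1$ shows that the constant in (15) is best possible. Since $R_\ell/h_\ell\to1$, Corollary 2.5 is asymptotically sharp. Nor can (14) be improved by requiring triangular matrices $M_k$.

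**Theorem 4.2.** *Let $\ell\ge2$ and $0<\rho<1$. There is a sequence of $M$-matrices with unit diagonal, each with $\ell$ $M$-splittings $M_k=I-L_k$ in which $L_k$ is strictly lower triangular, along which $\rho_{\rm post}\to\rho$ and $\rho_{\rm pre}\to f_\ell(\rho)$.*

*Proof.* Keep the notation of the preceding proof. For $m\ge2$, let $Z_0$ be the $m\times m$ matrix with ones on its first subdiagonal and zeros elsewhere, and let $Z_1=e_1e_m^T$. Put

$$A^{(m)}=I-(Z_0+Z_1)\otimes J,\qquad L_k=Z_0\otimes(J-\beta P_k).$$

We have $A^{(m)}\mathbf 1=(1-\ell\beta)\mathbf 1$ and $M_k^{-1}\mathbf 1\le(1-(\ell-1)\beta)^{-1}\mathbf 1$. Thus $T_k\mathbf 1\ge\rho\mathbf 1$ for all $k$, and $\rho_{\rm post}\ge\rho$.

For the weights $I\otimes E_k$, the argument leading to (17) gives

$$G_0=\sum_{w\in\mathcal I}(\beta Z_0)^{|w|}\otimes P_w,\qquad H_0=\sum_{w\in\mathcal C}(\beta Z_0)^{|w|}\otimes P_w+G_0(Z_1\otimes J)\ge0.$$

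Let $g(\zeta)=\sum_{w\in\mathcal I}(\beta\zeta)^{|w|}$ and $\psi(\zeta)=\sum_{w\in\mathcal C}(\beta\zeta)^{|w|}$. Fix $\lambda>\psi(1)=f_\ell(\rho)$. The series

$$\frac{g(\zeta)}{\lambda-\psi(\zeta)}=\sum_{j\ge1}y_j\zeta^{j-1}$$

has positive coefficients and converges at $\zeta=1$, so $y_m\to0$. The vector $y=(y_1,\dots,y_m)^T$ satisfies $\psi(Z_0)y+g(Z_0)e_1=\lambda y$. Hence, for large $m$,

$$H_0(y\otimes\mathbf 1)=\bigl(\psi(Z_0)y+\ell\beta y_m\,g(Z_0)e_1\bigr)\otimes\mathbf 1\le\lambda\,(y\otimes\mathbf 1).$$

By (14), for such $m$,

$$f_\ell(\rho)\le f_\ell(\rho_{\rm post})\le\rho_{\rm pre}\le\lambda.$$

Since $\lambda>f_\ell(\rho)$ was arbitrary and $f_\ell$ is strictly increasing, both limits follow. $\square$

Next, let the sets $\Omega_k$ be overlapping subdomains which cover $\{1,\dots,n\}$. Let $M_k$ agree with $A$ on $\Omega_k\times\Omega_k$ and on the diagonal, and vanish elsewhere. For subordinate weights, postweighting is the restricted additive Schwarz method (RAS), and preweighting is the additive Schwarz method with harmonic extension (ASH); see [5, 9]. Let $\rho_{\rm RAS}$ and $\rho_{\rm ASH}$ be their smallest spectral radii over subordinate weightings. The following comparison does not depend on the number of subdomains.

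**Theorem 4.3.** *If $A$ is an $M$-matrix and no index belongs to more than $q$ subdomains, then*

$$\rho_{\rm ASH}\ge f_q(\rho_{\rm RAS}),\qquad\rho_{\rm RAS}\ge f_q(\rho_{\rm ASH}).$$

*For every $q\ge1$, each inequality can be an equality with any prescribed argument of $f_q$ in $(0,1)$.*

*Proof.* The splittings are $M$-splittings, and (4) holds for every subordinate weighting. The inequalities follow from Theorem 3.3 and transposition.

For equality, take $A$ and $E$ from (16) and (17) with $\ell=q+1$. Let $\Omega_k$ consist of the orderings which do not begin with $k$, and use the Schwarz splittings. Each ordering lies in exactly $q$ subdomains. The principal submatrix of $A$ on $\Omega_k$ has row sums $1-(\ell-1)\beta$, so $(T_k\mathbf 1)_\pi=\rho$ for $\pi\in\Omega_k$. Hence $\rho_{\rm RAS}=\rho$.

The weighting $E$ is subordinate. If $\pi$ begins with $j$, then row $\pi$ of $G_0$ and of $H_0(E)$ is given by (17), with the conditions $w\in\mathcal I$ and $w\in\mathcal C$ replaced by $jw\in\mathcal I$ and $jw\in\mathcal C$. Thus $H_0(E)\ge0$, and its row sums are the product (18) without the factor $i=0$. This product is $f_q(\rho)$, so $\rho_{\rm ASH}=f_q(\rho)$. Transposition gives equality in the other inequality. $\square$

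Finally, we consider White's bordered multisplitting [18], with the weights used in the experiments of [10]. Partition $A=(A_{ij})$ into $(\ell+1)\times(\ell+1)$ blocks. Let $B=\operatorname{diag}(B_1,\dots,B_{\ell+1})$, where each $A_{ii}=B_i-(B_i-A_{ii})$ is a regular splitting. Let $C^{(k)}$ have the block $-A_{\ell+1,k}$ in position $(\ell+1,k)$ and zeros elsewhere, and put $M_k=B-C^{(k)}$. Let $E_k$ equal $I$ on block $k$, $I/\ell$ on block $\ell+1$, and zero on the other blocks. For this multisplitting the gain is less than a factor of two.

**Theorem 4.4.** *For this bordered multisplitting of an $M$-matrix, let $\sigma=\rho(H_0(E))$ and $\rho=\rho(H(E))$. Then*

$$\frac{\ell\rho^2}{\ell-1+\rho}\le\sigma\le\rho,\qquad 1-\sigma\le\Bigl(2-\frac1\ell\Bigr)(1-\rho).$$

*The lower bound for $\sigma$ is attained and the constant $2-1/\ell$ is best possible, even if $A$ is symmetric and the postweights are optimized.*

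*Proof.* Put $C=\sum_kC^{(k)}$ and $N=B-C-A\ge0$. By the block structure,

$$M_k^{-1}=B^{-1}+B^{-1}C^{(k)}B^{-1},\qquad(B-tC)^{-1}=B^{-1}+tB^{-1}CB^{-1}.$$

It follows that

$$H_0(E)=(B-C)^{-1}N,\qquad H(E)=(B-C/\ell)^{-1}\bigl(N+(1-1/\ell)C\bigr).$$

Both matrices come from regular splittings of $A$. Varga's comparison theorem [17], by which the regular splitting with the smaller $N$ has the smaller spectral radius, gives $\sigma\le\rho$.

Assume $\rho>0$, and let $x\ge0$ be a Perron vector of $H(E)$. With $\kappa=(\ell-1+\rho)/(\ell\rho)\ge1$, the eigenvalue equation becomes $\rho(B-\kappa C)x=Nx$. Thus

$$\rho x=(B^{-1}+\kappa B^{-1}CB^{-1})Nx\le\kappa H_0(E)x. \tag{19}$$

Hence $\sigma\ge\rho/\kappa$, which is the lower bound. It implies

$$1-\sigma\le(1-\rho)\,\frac{\ell-1+\ell\rho}{\ell-1+\rho}\le\Bigl(2-\frac1\ell\Bigr)(1-\rho).$$

For sharpness take blocks of order one, $B=I$, and

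$$A=\begin{pmatrix}I_\ell&-a\mathbf 1\\-a\mathbf 1^T&1\end{pmatrix},\qquad 0<a<\ell^{-1/2}.$$

Then $\sigma=\ell a^2$. The equation in (19) shows that $x>0$, that $x_1=\dots=x_\ell$, and that $\rho=\kappa\ell a^2$. So the lower bound is attained. The vectors $T_kx$ are all equal, and therefore equal to $\rho x$. Hence every postweighting has spectral radius $\rho$. As $\ell a^2\to1$, the ratio $(1-\sigma)/(1-\rho)$ tends to $2-1/\ell$. $\square$

## 5. Concluding remarks

For regular splittings of an $M$-matrix, neither weighting dominates the other. When both are optimized, the largest possible advantage in $1-\rho$ is asymptotic to $\ln\ell$. With 32 processors, the elementary factor 32 falls to $R_{32}\approx6.31$ for regular splittings and to $h_{32}\approx4.06$ for hereditary families. For the bordered multisplitting, the gain from preweighting is at most $63/32$. These results concern spectral radii, and do not account for the cost of finding good weights.

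For general regular splittings, the best constant lies between $h_\ell$ and $\min(\ell,R_\ell)$, and we have not determined it. The sign pattern of $A$ is used in Lemmas 1.2 and 2.3, so we do not know whether a logarithmic bound holds under the sole assumption $A^{-1}\ge0$. Overrelaxed splittings and general $H$-matrices are also outside the scope of our proofs.
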